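\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\dref#1{(\ref{#1})}
\def\E{\mathbf{E}}
\def\Pr{\mathbf{P}}
\def\R{\mathbf{R}}
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Mean Square Consensus Threshold for Arbitrary Protocols over Networks with Independent Multiplicative Link Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known conditions for mean square consensus of unstable agents over links with multiplicative noise concern linear protocols. This paper determines the limit over all causal protocols. We consider identical, stabilizable, single-input, discrete-time linear agents on a directed graph. Each link multiplies a packet, made of a relative state and an arbitrary real message, by a random gain. The gains are independent across links and i.i.d.\ in time, and there is no additive noise. We prove that consensus is achievable if and only if $\rho(A)^2<1+\Gamma$. Here $\rho(A)$ is the spectral radius of the agents, and $\Gamma$, defined by a sequence of least squares problems, depends only on the graph and on the probabilities that the gains vanish. We show that $\Gamma$ lies between a minimum-cut quantity and twice that quantity, and that both ends are attained. With a shared random seed and exact arithmetic, the same threshold holds without messages, provided the links are pure packet dropouts or the agents are controllable of order at least two. When the noise acts on the inputs instead, the Mahler measure limits every protocol, and for connected undirected graphs we locate this limit within the same factor of two.
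\end{abstract}

\noindent{\it Key words:} Consensus, multiplicative noise, packet dropout, fundamental limit, minimum cut.

\section{Introduction}

Unstable agents drift apart at an exponential rate, and they can reach consensus only if their network removes disagreement faster. For ideal links and a common static gain, this competition is expressed by an inequality between the Mahler measure $M(A)$ of the agents and the eigenratio $\lambda_2/\lambda_N$ of the graph Laplacian \cite{you}. For a single loop closed over a fading channel of variance $\sigma^2$, the corresponding inequality is $M(A)^2<1+1/\sigma^2$ \cite{elia}.

Li and Chen \cite{lichen} joined these two settings. In their model, each relative state reaches an agent through a random gain $1+\Delta_{ij}(k)$, and the two directions of a link are perturbed independently. For connected undirected graphs, they showed that a static linear protocol achieves mean square consensus if, for some $\alpha>0$,
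\begin{equation}\label{lc}
(\alpha\lambda_i-1)^2+\alpha^2\sigma_{\max}^2\lambda_i<1/M(A)^2,\qquad i=2,N,
\end{equation}
where $\sigma_{\max}^2$ is the largest sum of the two variances of a link. Their stated aim was the fundamental limit on consensus, and they read \dref{lc} as a constraint imposed by synchronizability, entropy and variance. They left its conservatism open. A limit of the network itself has to hold for every protocol, including nonlinear and time-varying ones with memory and relaying.

In this paper we find that limit for stabilizable agents on any directed graph with independent links. Packets may carry arbitrary real messages, which pass through the same random gain as the relative state. We show that mean square consensus is achievable if and only if
$$\rho(A)^2<1+\Gamma$$
(Theorem \ref{t1}). The constant $\Gamma$ depends only on the graph and the loss probabilities $q_{ij}=\Pr\{1+\Delta_{ij}(k)=0\}$. The Mahler measure, the eigenratio and the variances do not appear.

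Our second result evaluates $\Gamma$ within a factor of two on every graph (Theorem \ref{t2}). For an undirected $\kappa$-regular, $\kappa$-edge-connected graph with $N$ nodes and a common loss probability $q$, it gives
$$q^{-\kappa}-1\le\Gamma\le\tfrac{N}{N-1}\,(q^{-\kappa}-1).$$
The usual cut-set argument only excludes $\rho(A)^2\ge q^{-2\kappa}$ here, so the true threshold is about the square root of the cut-set bound. The reason is that a sender does not know whether its packet arrived, as in the two generals problem \cite{gray}. We also compute $\Gamma$ exactly for leader-follower graphs, for two agents, and for undirected graphs with one bridge and equal loss probabilities.

We then return to the channel of \cite{lichen}, which carries no messages. Given a shared random seed, the threshold is unchanged if the links are pure dropouts, or if $B$ and $AB$ are linearly independent (Theorem \ref{t3}). Finally, for the uncertain input channels of \cite{lichen}, we show that the Mahler measure and the variances do limit every protocol (Theorem \ref{t4}).

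Among earlier works, \cite{xu16,xumo} study static linear protocols. In particular, \cite{xumo} obtains an exact closed-form condition for single-input agents without stable modes when all links fail together, and matrix inequality conditions for nonidentical losses. For one sensor and one controller joined by an erasure network, Gupta et al.\ \cite{gupta} found the threshold in terms of the spectral radius and the least reliable cut. Our lower bound on $\Gamma$ and the leader-follower formula rest on their idea. A minimum cut also governs convergence in probability of linear averaging with symmetric failures \cite{bajovic}. Bounds valid for all agreement algorithms come from distributed computing. F\"ugger, Nowak and Schwarz \cite{fugger} treat adversarial losses, and our converse uses an averaged form of their device of continuing an execution with a deaf agent. Fraigniaud, Patt-Shamir and Rajsbaum \cite{fpr} treat random losses on complete graphs and find the optimal expected discrepancy for two processes; see also \cite{fpr2}. Nonlinear control of one scalar system observed through multiplicative noise is studied in \cite{ding}. To our knowledge, no mean square threshold over all protocols was known for leaderless networks.

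Section \ref{s2} collects preliminaries and Section \ref{s3} formulates the problem. Section \ref{s4} establishes and evaluates the threshold. Section \ref{s5} removes the messages, and Section \ref{s6} treats input channels. Section \ref{s7} gives a numerical example and Section \ref{s8} concludes.

\section{Mathematical Preliminaries}\label{s2}

\subsection{Notations}

We write $\rho(A)$ for the spectral radius and $M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$ for the Mahler measure of $A$. The Euclidean and induced norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The vectors $\mathbf{e}_i$ form the standard basis of $\R^N$, $\mathbf 1$ is their sum, and $J=I_N-\frac1N\mathbf 1\mathbf 1^T$. We write $a\wedge b=ab^T-ba^T$, which vanishes exactly when $a$ and $b$ are linearly dependent. The letter $C$ stands for finite constants that do not depend on time.

\subsection{Graphs and Cuts}

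Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. A link $(j,i)\in\mathcal E$ carries information from $j$ to $i$ and has a loss probability $q_{ij}\in[0,1)$. An undirected edge is a pair of opposite links. The link $(j,i)$ \emph{enters} a set $S$ if $j\notin S$ and $i\in S$. For nonempty $S\subseteq\mathcal V$, put
$$Q(S)=\prod_{(j,i)\text{ enters }S}q_{ij},\qquad s(S)=\frac1{Q(S)}-1\in[0,\infty].$$
A single dropout link, normalized to unit mean gain, has variance $q/(1-q)$. Thus $s(S)$ may be read as the signal-to-noise ratio of the cut. Define
\begin{equation}\label{gpm}
\Gamma_-=\max_{l\in\mathcal V}\ \min_{\emptyset\ne S\not\ni l}s(S),\qquad
\Gamma_+=\min\frac{s(S_1)+\dots+s(S_p)}{p-1},
\end{equation}
where the last minimum is over all $p\ge2$ and all pairwise disjoint nonempty sets $S_1,\dots,S_p$. One computes $\Gamma_-$ from $N(N-1)$ minimum cuts with capacities $-\log q_{ij}$.

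The next lemma is a form of a Helly property known from source location problems \cite{ito,barasz}. We include a proof.

\begin{lem}\label{helly}
There are disjoint nonempty sets $S_1,S_2$ with $s(S_1),s(S_2)\le\Gamma_-$. Hence $\Gamma_+\le2\Gamma_-$.
\end{lem}

\noindent{\bf Proof}~
Assume $\Gamma_-<\infty$, and call a nonempty set $S$ weak if $s(S)\le\Gamma_-$. Every node lies outside some weak set, and hence outside some inclusion-minimal weak set. Choose minimal weak sets $X_1,\dots,X_p$ with empty intersection and with $p$ as small as possible. We must show that $p=2$.

Suppose $p\ge3$. The sets $Y_a=\bigcap_{b\ne a}X_b$ are nonempty and pairwise disjoint. A link enters at most one of them, and if it does, it also enters some $X_b$. Therefore
$$\prod_aQ(Y_a)\ge\prod_bQ(X_b)\ge(1+\Gamma_-)^{-p},$$
so some $Y_a$ is weak. For $b\ne a$, minimality of $X_b$ gives $X_b=Y_a$. Then $X_a\cap X_b=\emptyset$, contrary to the choice of $p$. \qed

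\section{Stochastically Perturbed Channels and Problem Formulation}\label{s3}

The agents are described by
\begin{equation}\label{agents}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\R^n,\quad u_i\in\R,\quad i\in\mathcal V.
\end{equation}

\noindent{\bf Assumption 1}~ $(A,B)$ is stabilizable.\medskip

At time $k$, agent $i$ receives over each link $(j,i)$ the packet
\begin{equation}\label{channel}
y_{ij}(k)=[1+\Delta_{ij}(k)]\begin{bmatrix}x_i(k)-x_j(k)\\ m_j(k)\end{bmatrix},
\end{equation}
where the message $m_j(k)$ is a real vector chosen by agent $j$. The agents have no other measurements and receive no acknowledgments outside \dref{channel}.

\medskip\noindent{\bf Assumption 2}~ The variables $\Delta_{ij}(k)$, $(j,i)\in\mathcal E$, $k\ge0$, are mutually independent. Their laws do not depend on $k$, and $\Pr\{1+\Delta_{ij}(k)=0\}=q_{ij}$.\medskip

A \emph{protocol} specifies $u_i(k)$ as a measurable function of the packets received by agent $i$ up to time $k$, and $m_i(k)$ as a measurable function of those received before time $k$. These functions may depend on $i$, on $k$, on the model, and on a common random seed $\theta$ independent of the channels. A protocol is \emph{silent} if it sends no messages. The protocol of \cite{lichen}, $u_i=\alpha K\sum_jy_{ij}$, is silent. A protocol achieves \emph{mean square consensus} if $\E\|x_i(k)-x_j(k)\|^2\to0$ for all $i,j$ and every deterministic initial state.

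We now define $\Gamma$. Let $\gamma_{ij}(k)=1$ if $1+\Delta_{ij}(k)\ne0$, which we call a reception, and let $\gamma_{ij}(k)=0$ otherwise. The \emph{view} $V_i^k$ records everything that agent $i$ could know about the losses in steps $0,\dots,k-1$. The set $H_i^k$ lists the agents of which it could have heard. Formally, $V_i^0$ is empty, $H_i^0=\{i\}$, and
$$V_i^{k+1}=\big(V_i^k,\{(j,V_j^k):\gamma_{ij}(k)=1\}\big),\qquad H_i^{k+1}=H_i^k\cup\bigcup_{j:\,\gamma_{ij}(k)=1}H_j^k.$$
Note that $V_i^k$ determines $H_i^k$. A \emph{$k$-step rule} is a random $N\times N$ matrix $W$ whose $i$-th row is a function of $V_i^k$, sums to one, and vanishes outside $H_i^k$. Let
\begin{equation}\label{ck}
c_k=\min\{\E\|JW\|_F^2:\ W\text{ is a $k$-step rule}\}.
\end{equation}
There are finitely many views, so \dref{ck} is a finite least squares problem.

\begin{lem}\label{fek}
Under Assumption 2, $c_{k+h}\le c_kc_h$. Hence $r=\lim_kc_k^{1/k}$ exists, and $c_k\ge r^k$ for all $k\ge1$.
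\end{lem}

\noindent{\bf Proof}~
Let $W$ be an optimal rule for the first $k$ steps. Let $W'$ be an optimal rule for the next $h$ steps, with views $V_i'$ and sets $H_i'$ restarted at time $k$. The view $V_i^{k+h}$ determines $V_i'$ and all $V_j^k$ with $j\in H_i'$, and $H_i^{k+h}=\bigcup_{j\in H_i'}H_j^k$. Thus $W'W$ is a $(k+h)$-step rule. Since $W'\mathbf 1=\mathbf 1$, we have $JW'W=(JW')(JW)$, and the two factors are independent. This gives the inequality, and Fekete's lemma gives the rest. \qed

The rule $W=I$ shows that $r\le1$. We set
$$\Gamma=1/r-1\in[0,\infty].$$

\section{Consensus over Uncertain Communication Channels}\label{s4}

\subsection{The Exact Threshold}

\begin{thm}\label{t1}
Suppose that Assumptions 1 and 2 hold. Some protocol achieves mean square consensus for the agents \dref{agents} over the channels \dref{channel} if and only if
\begin{equation}\label{main}
\rho(A)^2<1+\Gamma.
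\end{equation}
When \dref{main} holds, a deterministic protocol with finite-dimensional memory and messages achieves it at an exponential rate.
\end{thm}

\noindent{\bf Proof}~
\emph{Necessity.} On an enlarged probability space, write $1+\Delta_{ij}(k)=\gamma_{ij}(k)g_{ij}(k)$, where the $g_{ij}(k)$ are nonzero and independent of $\gamma$. Fix a protocol and the values of $\theta$ and $g$. We claim that the packets received by agent $i$ before time $k$, and therefore also $m_i(k)$ and $x_i(k)-A^kx_i(0)$, are functions of
\begin{equation}\label{local}
V_i^k\quad\text{and}\quad\big(x_l(0)-x_i(0)\big)_{l\in H_i^k}.
\end{equation}
This is clear for $k=0$. If it holds at time $k$, then $y_{ij}(k)$ vanishes when $\gamma_{ij}(k)=0$. Otherwise $y_{ij}(k)$ is determined by $x_i(0)-x_j(0)$ and the data \dref{local} of agents $i$ and $j$. All of these are determined by the data of agent $i$ at time $k+1$, which proves the claim.

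Suppose that $\rho(A)^2r\ge1$. Choose a left eigenvector $\psi^*A=\lambda\psi^*$ with $|\lambda|=\rho(A)$, scaled so that $\psi^*\bar x=1$ for some real vector $\bar x$. For $l=0,\dots,N$, let $x^l(k)$ be the trajectory starting from $x_i(0)=\bar x$ for $i\le l$ and $x_i(0)=0$ for $i>l$. Put
$$f_i^l=\mathrm{Re}\,\big(\lambda^{-k}\psi^*x_i^l(k)\big),\qquad W_{il}=f_i^l-f_i^{l-1}.$$
By the claim, the $i$-th row of $W$ is a function of $V_i^k$, and $W_{il}=0$ for $l\notin H_i^k$. The initial states $x^N(0)$ and $x^0(0)$ have the same differences, so $\sum_lW_{il}=f_i^N-f_i^0=1$. Hence $W$ is a $k$-step rule. Moreover,
$$\|JW\|_F^2\le4\sum_{l=0}^N\|Jf^l\|^2\le4\|\psi\|^2\rho(A)^{-2k}\sum_{l=0}^N\|(J\otimes I)x^l(k)\|^2.$$
Average first over $\gamma$ and then over $(\theta,g)$. Lemma \ref{fek} gives, for every $k\ge1$,
$$\sum_{l=0}^N\E\|(J\otimes I)x^l(k)\|^2\ge\frac{\rho(A)^{2k}c_k}{4\|\psi\|^2}\ge\frac1{4\|\psi\|^2}.$$
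Consensus therefore fails for one of these $N+1$ initial states.

\emph{Sufficiency.} If $\rho(A)^2r<1$, there is an integer $\tau$ with $\beta:=c_\tau\|A^\tau\|^2<1$. Choose $F$ such that $A+BF$ is Schur stable. Following an idea of \cite{scardovi}, let
\begin{equation}\label{ctrl}
u_i(k)=F\eta_i(k),\qquad \eta_i(k+1)=(A+BF)\eta_i(k)-v_i(k),\qquad\eta_i(0)=0.
\end{equation}
Then $z_i=x_i-\eta_i$ obeys $z_i(k+1)=Az_i(k)+v_i(k)$, where $v_i(k)\in\R^n$ is free. Divide time into blocks of length $\tau$, restart the views in each block, and let $v_i=0$ except in the last step of a block.

Within a block, agent $i$ keeps its view and a table of the differences $z_l-z_i$, $l\in H_i$. Its message consists of the constant $1$, the state $\eta_i$, an integer coding its view, and its table. The constant entry reveals the gain, so every reception can be unscaled exactly. On a reception from $j$, agent $i$ computes $z_j-z_i=x_j-x_i-\eta_j+\eta_i$. Adding this to the table of $j$ gives the entries for all newly heard agents. Multiplication by $A$ advances the table to the next step.

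Let $W_b$ be an optimal $\tau$-step rule, evaluated on the losses of block $b$. In the last step of that block, agent $i$ applies
$$v_i(k)=A\sum_l(W_b)_{il}\,[z_l(k)-z_i(k)].$$
Then $z((b+1)\tau)=(W_b\otimes A^\tau)z(b\tau)$. The disagreement $\zeta_b=(J\otimes I)z(b\tau)$ and the correction $v$ of block $b$ satisfy
\begin{equation}\label{rec}
\zeta_{b+1}=(JW_b\otimes A^\tau)\zeta_b,\qquad v=((W_b-I)\otimes A^\tau)\zeta_b.
\end{equation}
Since $W_b$ is independent of $\zeta_b$, we get $\E\|\zeta_b\|^2\le\beta^b\|\zeta_0\|^2$. The matrices $W_b$ take finitely many values, so $v$ decays exponentially in mean square. By \dref{ctrl}, so does $\eta$, and hence so does $(J\otimes I)x=(J\otimes I)(z+\eta)$. \qed

\noindent{\bf Remark 1}~
The proof uses no moments of $\Delta_{ij}(k)$, and it applies unchanged to agents with several inputs. It does use the two idealizations in \dref{channel}: one gain multiplies the whole packet, and there is no additive noise.

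\subsection{Evaluating the Threshold}

Lemma \ref{fek} gives only lower bounds on $\Gamma$. The main content of the next theorem is the upper bound.

\begin{thm}\label{t2}
Suppose that Assumption 2 holds. For every directed graph,
$$\Gamma_-\le\Gamma\le\Gamma_+\le2\Gamma_-.$$
\end{thm}

The proof needs an inequality for independent random vectors. For positive weights $w_1,\dots,w_p$ with sum one and vectors $U=(U_1,\dots,U_p)$, define
$$D(U)=\sum_{a<b}w_aw_b\|U_a-U_b\|^2=\min_c\sum_aw_a\|U_a-c\|^2.$$
The function $\sqrt D$ is a seminorm.

\begin{lem}\label{step}
Let $U_1,\dots,U_p$ be independent, square integrable random vectors, and let $E_a$ be events of probability $1/(1+s_a)>0$. Put $U_a'=\E\{U_a\,|\,E_a\}$. If $s_a\le R(1-w_a)$ for all $a$, then $D(U')\le(1+R)\,\E D(U)$.
\end{lem}

\noindent{\bf Proof}~
Let $\bar U_a=\E U_a$, $\nu_a=\E\|U_a-\bar U_a\|^2$ and $\nu=\sum_aw_a(1-w_a)\nu_a$. Independence gives $\E D(U)=D(\bar U)+\nu$. We have
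$$\epsilon_a:=U_a'-\bar U_a=\E\big\{(U_a-\bar U_a)\big((1+s_a)1_{E_a}-1\big)\big\}.$$
The scalar factor has second moment $s_a$, so $\|\epsilon_a\|^2\le s_a\nu_a$. Hence $D(\epsilon)\le\sum_aw_as_a\nu_a\le R\nu$. The triangle and Cauchy--Schwarz inequalities now give
$$D(U')\le\Big(\sqrt{D(\bar U)}+\sqrt{R\nu}\Big)^2\le(1+R)\big(D(\bar U)+\nu\big),$$
as required. \qed

\noindent{\bf Proof of Theorem \ref{t2}}~
The last inequality is Lemma \ref{helly}.

\emph{The bound $\Gamma\ge\Gamma_-$.} Fix a node $l$, and let $Q_l=\max_{\emptyset\ne S\not\ni l}Q(S)$. The sets $X_t=\{i:l\notin H_i^t\}$ decrease with $t$. Given the past, a nonempty $X_t$ stays unchanged with probability $Q(X_t)\le Q_l$. If $X_k\ne\emptyset$, it has changed in at most $N-2$ steps. Thus, for $k\ge N$,
\begin{equation}\label{flood}
\Pr\{X_k\ne\emptyset\}\le\binom k{N-2}Q_l^{\,k-N+2}.
\end{equation}
Let the $i$-th row of $W$ be $\mathbf e_l^T$ if $l\in H_i^k$, and $\mathbf e_i^T$ otherwise. Then $\|JW\|_F^2\le N$, and $JW=0$ when $X_k=\emptyset$. Hence $r\le Q_l$, and the best choice of $l$ gives $\Gamma\ge\Gamma_-$.

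\emph{The bound $\Gamma\le\Gamma_+$.} Assume $\Gamma_+<\infty$. Let $S_1,\dots,S_p$ attain the minimum in \dref{gpm}, and write $s_a=s(S_a)$. Then $s_a\le\Gamma_+$ for every $a$. This is clear for $p=2$, and for $p\ge3$ removing a set with $s_a>\Gamma_+$ would lower the ratio. Fix $R>\Gamma_+$. The numbers $1-s_a/R$ are positive, and their sum is $p-(p-1)\Gamma_+/R>1$. Dividing them by their sum gives weights with $s_a\le R(1-w_a)$.

Let $W$ be an optimal $k$-step rule, and pick an agent $i_a$ in each $S_a$. For $0\le t\le k$, consider the following experiment. The losses in steps $0,\dots,t-1$ are kept as they are. In steps $t,\dots,k-1$, all links entering $S_a$ fail, while the other links behave randomly as usual. Let $U_a(t)$ be the expectation of row $i_a$ of $W$ in this experiment.

In the experiment, $V_{i_a}^k$ is determined by the views $(V_i^t)_{i\in S_a}$ and the later losses inside $S_a$. Therefore $U_a(t)$ is a function of $(V_i^t)_{i\in S_a}$.

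Now condition on the losses before step $t<k$. Then $U_a(t+1)$ depends only on the variables $\gamma_{ij}(t)$ with receiver $i\in S_a$. The sets $S_a$ are disjoint, so $U_1(t+1),\dots,U_p(t+1)$ are conditionally independent. Let $E_a$ be the event that all links entering $S_a$ fail in step $t$. It has probability $1/(1+s_a)$, and by construction the conditional mean of $U_a(t+1)$ on $E_a$ is $U_a(t)$. Applying Lemma \ref{step} and averaging over the past, we obtain
\begin{equation}\label{back}
\E D(U(t))\le(1+R)\,\E D(U(t+1)),\qquad t=0,\dots,k-1.
\end{equation}

At time $k$, $U_a(k)$ is row $i_a$ of $W$. Taking $c$ to be the average row of $W$ gives $D(U(k))\le\|JW\|_F^2$. At time $0$, $U_a(0)$ sums to one and is supported in $S_a$. Thus $U_1(0)$ and $U_2(0)$ have disjoint supports, and
$$D(U(0))\ge w_1w_2\|U_1(0)\|^2\ge w_1w_2/N.$$
Iterating \dref{back} gives $c_k\ge w_1w_2N^{-1}(1+R)^{-k}$. Hence $\Gamma\le R$, and we let $R$ decrease to $\Gamma_+$. \qed

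\noindent{\bf Remark 2}~
Two disjoint sets that never receive a packet from outside cannot agree. This cut-set argument gives the necessary condition $\rho(A)^2<(1+s(S_1))(1+s(S_2))$. Theorems \ref{t1} and \ref{t2} sharpen it to
$$\rho(A)^2<1+s(S_1)+s(S_2).$$
The product term, which dominates for reliable links, is lost because neither set knows what the other has received in the current step.

\subsection{Leader-follower and Undirected Graphs}

\begin{cor}\label{c1}
Suppose that Assumption 2 holds.
\begin{itemize}
\item[(i)] If no link enters agent $1$, then $\Gamma=\min_{\emptyset\ne S\not\ni1}s(S)$.
\item[(ii)] $\Gamma=\infty$ if and only if the links with $q_{ij}=0$ contain a directed spanning tree.
\item[(iii)] For two agents linked in both directions, $\Gamma=1/q_{12}+1/q_{21}-2$.
\end{itemize}
Suppose further that $\mathcal G$ is undirected and connected, with edge connectivity $\kappa$, and that all $q_{ij}$ equal $q\in(0,1)$.
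\begin{itemize}
\item[(iv)] If $\mathcal G$ has $p\ge2$ disjoint node sets with exactly $\kappa$ boundary edges each, then
$$q^{-\kappa}-1\le\Gamma\le\tfrac p{p-1}(q^{-\kappa}-1).$$
If $\mathcal G$ is $\kappa$-regular, this holds with $p=N$.
\item[(v)] If $\mathcal G$ has exactly one bridge, then $\Gamma=2(1/q-1)$.
\end{itemize}
\end{cor}

\noindent{\bf Proof}~
In (i) we have $s(\{1\})=0$, so the pairs $\{1\},S$ give $\Gamma_+\le\min_{S\not\ni1}s(S)\le\Gamma_-$. In (ii), $\Gamma=\infty$ is equivalent to $\Gamma_-=\infty$. This means that, for some $l$, every nonempty set avoiding $l$ is entered by a link with $q_{ij}=0$, that is, $l$ reaches all nodes along such links. In (iv), $\Gamma_-=q^{-\kappa}-1$, and the given sets bound $\Gamma_+$.

For (iii), we may assume $q_{12},q_{21}>0$ by (ii). Let $R=1/q_{12}+1/q_{21}-2=\Gamma_+$. Take the one-step rule with off-diagonal entries $W_{ij}=\gamma_{ij}(0)/[q_{ij}(1+R)]$. Then $\|JW\|_F^2=(1-W_{12}-W_{21})^2$. The variable in parentheses has mean $1/(1+R)$ and variance $R/(1+R)^2$. Thus $r\le c_1\le1/(1+R)$, that is, $\Gamma\ge R$.

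For (v), the upper bound is (iv) with $p=2$. Let $r_0=q/(2-q)$. The two ends of the bridge repeat the rule from (iii) in every step, using only the bridge. After $t$ steps their rows are at mean square distance $2r_0^t$. Each step changes a row by a bounded multiple of the difference of the rows. Hence the rows of one end at times $t$ and $k\ge t$ are at mean square distance at most $Cr_0^t$.

At time $k$, every other agent adopts the latest row of the end on its side that has reached it within that side, or its own unit vector if none has. Each side is a single node or is 2-edge-connected. By \dref{flood}, the adopted row is missing or more than $h$ steps old with probability at most $C(h+1)^Nq^{2h}$, for $h\le k$. This event is independent of the losses on the bridge. Since $q^2\le r_0$, summing over $h$ gives $c_k\le Ck^{N+1}r_0^k$. Hence $\Gamma\ge1/r_0-1=2(1/q-1)$. \qed

\noindent{\bf Remark 3}~
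Parts (i) and (v) show that both ends of the interval $[\Gamma_-,2\Gamma_-]$ are attained on arbitrarily large graphs. By (iv), on cycles, tori, hypercubes and complete graphs with equal loss probabilities, no protocol improves on following one fixed agent by more than the factor $N/(N-1)$ in $\rho(A)^2-1$.

\section{Consensus without Messages}\label{s5}

The necessity part of Theorem \ref{t1} covers silent protocols, but the protocol built there sends messages. We now encode these messages in the motion of the agents. Signaling through the plant is a classical idea \cite{wits}, and so is recovering a range from bearings by moving the observer \cite{nardone}.

\begin{thm}\label{t3}
Suppose that Assumptions 1 and 2 hold, and that either
\begin{itemize}
\item[(a)] $B$ and $AB$ are linearly independent, or
\item[(b)] each gain $1+\Delta_{ij}(k)$ takes only one nonzero value.
\end{itemize}
Then a silent protocol, with a common random seed, achieves mean square consensus if and only if $\rho(A)^2<1+\Gamma$.
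\end{thm}

\noindent{\bf Proof}~
Only sufficiency remains. If $B=0$, then $A$ is Schur stable and $u=0$ suffices, so let $B\ne0$.

\emph{Encoding.} A \emph{word} is a nonempty finite vector $\mu$ with rational entries, and $\hat u(\mu)$ denotes its first entry. The seed consists of independent variables $\theta(j,t,\mu)$, uniform on $[-2^{-t},2^{-t}]$, one for each agent, time and word. After processing its packets at time $t$, agent $j$ selects a word $\mu_j(t)$ and applies
\begin{equation}\label{enc}
u_j(t)=\hat u(\mu_j(t))+\theta(j,t,\mu_j(t)).
\end{equation}
The selection, specified below, uses only seed entries with time index less than $t$. Let $\mathcal T_t$ be the $\sigma$-field of those entries. For a fixed initial state and fixed channel gains, $x(t)$ and all $\mu_j(t)$ are then $\mathcal T_t$-measurable.

\emph{Decoding.} Fix a link $(j,i)$, and put $e=x_i-x_j$. Receptions at times $0$ and $1$ are ignored. A \emph{candidate} at time $t$ consists of a vector $e'(0)\in\R^n$ and words $\mu'(0),\dots,\mu'(t-1)$. Agent $i$ can compute its trajectory
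$$e'(h+1)=Ae'(h)+B\big[u_i(h)-\hat u(\mu'(h))-\theta(j,h,\mu'(h))\big].$$
The candidate \emph{passes} a reception at time $h$ if $e'(h)\wedge e(h)=0$ in case (a), and if $e'(h)=e(h)$ in case (b). Almost surely $e(h)\ne0$ for all $h\ge1$. Agent $i$ therefore recognizes the receptions and can perform these tests. The true candidate passes all of them.

\medskip\noindent{\bf Claim 1}~ Almost surely, if $t$ is the time of the $(n+1)$-th or a later reception, every candidate passing all receptions up to $t$ has $e'(t)=e(t)$ and $\mu'(t-1)=\mu_j(t-1)$.\medskip

Fix the initial state and the channel gains. There are countably many word sequences, so we may also fix the words $\mu'$. At a reception time $h\ge2$, write $e(h)=a+B\delta$ and $e'(h)=a'+B\delta'$, where
$$\begin{aligned}
\delta&=\theta(i,h-1,\mu_i(h-1))-\theta(j,h-1,\mu_j(h-1)),\\
\delta'&=\theta(i,h-1,\mu_i(h-1))-\theta(j,h-1,\mu'(h-1)).
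\end{aligned}$$
Let $e'(0)$ be any $\mathcal T_{h-1}$-measurable vector, so that $a$ and $a'$ are $\mathcal T_{h-1}$-measurable. We first show that, almost surely,
\begin{equation}\label{pass}
\text{passing at time $h$ implies }\ \mu'(h-1)=\mu_j(h-1)\ \text{ and }\ e'(h)=e(h).
\end{equation}
Given $\mathcal T_{h-1}$, the pair $(\delta,\delta')$ has a joint density if the two words differ. If they agree, $\delta'=\delta$ has a density. This proves \dref{pass} in case (b).

In case (a), $a\wedge B=Ae(h-1)\wedge B$ is an affine function of the previous step's $\delta$, with coefficient $AB\wedge B\ne0$. Thus $a\wedge B\ne0$ almost surely. Now
$$e(h)\wedge e'(h)=a\wedge a'+\delta'\,a\wedge B-\delta\,a'\wedge B.$$
If the words differ, this is a nonzero polynomial in $(\delta,\delta')$, and the test fails almost surely. If they agree, the polynomial in $\delta$ vanishes identically only when $(a-a')\wedge B=0$ and $a\wedge a'=0$. The first equation gives $a'=a+cB$, and the second then gives $c=0$. This proves \dref{pass}.

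Let $\mathcal X_h$ be the affine set of vectors $e'(0)$ that pass all receptions up to time $h$. Suppose that $\mathcal X_h=\mathcal X_{h-1}\ne\emptyset$ at a reception time $h$. Applying \dref{pass} to a $\mathcal T_{h-1}$-measurable affine basis of $\mathcal X_{h-1}$, we see that its conclusion holds on all of $\mathcal X_h$.

If $\mathcal X_t\ne\emptyset$, the dimension has dropped at most $n$ times, so this situation occurs at one of the first $n+1$ receptions. From that time on, all remaining vectors generate the same trajectory, and they pass or fail together. The situation therefore recurs at every later reception up to $t$, and Claim 1 follows.

Agent $i$ discards the first $n$ receptions on each link, using them only in these tests. At each later reception it takes the first word sequence, in a fixed enumeration, with $\mathcal X_t\ne\emptyset$. This is a measurable operation, and it recovers $e(t)$ and $\mu_j(t-1)$ almost surely.

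\emph{Control.} Run the protocol of Theorem \ref{t1} from time $n+2$ on, with zero controller states and messages before then. Let $\mu_j(t)$ be the vector $(F\eta_j(t),m_j(t+1))$, rounded entrywise to accuracy $2^{-t}$ with integer entries kept exact. Apply the input \dref{enc}, and treat discarded receptions as losses. Denote the resulting loss pattern by $\tilde\gamma$.

The inputs and the decoded messages at time $t$ are in error by at most $C2^{-t}$, and the tables restart in every block. In place of \dref{rec} we therefore have
$$\|\zeta_{b+1}\|\le\chi_b\|\zeta_b\|+C2^{-b},\qquad\|v\|\le C(\|\zeta_b\|+2^{-b}),$$
where $\chi_b=\|JW_b\|_F\|A^\tau\|$ is evaluated on $\tilde\gamma$. It follows that
$$\|\zeta_b\|\le\Psi_b(\tilde\gamma):=C\sum_{h=0}^b2^{-h}\chi_h\cdots\chi_{b-1},$$
with $C$ depending on the initial state. For the original pattern $\gamma$, the $\chi_b$ are independent with second moment $\beta<1$. Hence $\E\Psi_b(\gamma)^2$ decays exponentially.

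It remains to compare the two patterns. From time $n+2$ on, they agree on the links with $q_{ij}=0$. On each other link, $\tilde\gamma$ arises from $\gamma$ by deleting at most $n$ receptions. A given pattern $\omega$ on the first $b\ge1$ blocks can thus arise from at most $Cb^{n|\mathcal E|}$ patterns, each of probability at most $C\,\Pr\{\gamma=\omega\}$. Therefore
$$\E\|\zeta_b\|^2\le Cb^{n|\mathcal E|}\,\E\Psi_b(\gamma)^2,$$
which still decays exponentially. The proof ends as in Theorem \ref{t1}. \qed

\noindent{\bf Remark 4}~
Condition (a) holds for every controllable pair with $n\ge2$. For such agents, Gaussian fading of any variance imposes no limit on a graph with a spanning tree, by Corollary \ref{c1}(ii). Some hypothesis like (a) or (b) is needed. Ding et al.\ \cite[Theorem 1.1]{ding} show that, for a large enough growth factor, no controller keeps a scalar system with a Gaussian initial state bounded in probability when it is observed through Gaussian multiplicative noise. This rules out silent consensus for one such leader and follower, although $\Gamma=\infty$.

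\medskip\noindent{\bf Remark 5}~
The silent protocol needs exact arithmetic and is not proposed for implementation. Its purpose is to show that, under (a) or (b), no necessary condition stronger than \dref{main} holds for all protocols over the channels of \cite{lichen}.

\section{Consensus via Uncertain Input Channels}\label{s6}

In the second model of \cite{lichen}, the links are ideal and the noise acts after the controller:
\begin{equation}\label{input}
x_i(k+1)=Ax_i(k)+B[1+\tilde\Delta_i(k)]u_i(k).
\end{equation}

\noindent{\bf Assumption 3}~ The graph $\mathcal G$ is undirected and connected. The variables $\tilde\Delta_i(k)$ are independent of each other and of the seed, with zero mean and variances $1/s_i$. The agents are numbered so that $0<s_1\le\dots\le s_N<\infty$.\medskip

We use the following known fact \cite{elia,xiao}. If $(A,B)$ is a stabilizable single-input pair and $M(A)^2<1+1/\sigma^2$, there are $K$ and $P>0$ with
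\begin{equation}\label{lyap}
(A+BK)^TP(A+BK)+\sigma^2K^TB^TPBK<P.
\end{equation}

\begin{thm}\label{t4}
Suppose that Assumptions 1 and 3 hold. A silent linear protocol achieves mean square consensus for \dref{input} if $M(A)^2<1+s_2$. No protocol achieves it unless
\begin{equation}\label{inec}
M(A)^2<1+\min_{2\le p\le N}\frac{s_1+\dots+s_p}{p-1}.
\end{equation}
The minimum is at most $2s_2$, and equals $\frac N{N-1}s_2$ when the variances are equal.
\end{thm}

\noindent{\bf Proof}~
Take $K$ and $P$ from \dref{lyap} with $\sigma^2=1/s_2$, and a spanning tree rooted at agent $1$ with parent map $\pi$. Put $e_1=0$, $e_i=x_i-x_{\pi(i)}$ and $u_i=Ke_i$. For $i\ge2$,
$$e_i(k+1)=\big(A+[1+\tilde\Delta_i(k)]BK\big)e_i(k)-[1+\tilde\Delta_{\pi(i)}(k)]BKe_{\pi(i)}(k).$$
By \dref{lyap}, the first term is a strict contraction in the norm $(\E\,e^TPe)^{1/2}$. Induction along the tree gives exponential decay of every $e_i$.

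For the converse we adapt the determinant argument familiar from single loops (cf.\ \cite{xiao}). Suppose that $M(A)^2\ge1+R$, where $R=(s_1+\dots+s_p)/(p-1)$. Pass to the quotient system $(A_u,B_u)$ carrying the eigenvalues outside the unit circle. Then $|\det A_u|=M(A)$, and $B_u\ne0$ by stabilizability. The differences $x_i-x_1$, $2\le i\le p$, taken in this quotient, form a vector $\zeta$ with
$$\zeta(k+1)=\mathcal A\zeta(k)+\sum_{i=1}^pb_i[1+\tilde\Delta_i(k)]u_i(k),\qquad\mathcal A=I_{p-1}\otimes A_u.$$
The vectors $b_i$ are nonzero and sum to zero, so $\mathcal B=[b_1,\dots,b_p]$ has rank at most $p-1$.

For $P>0$, let $\Theta=\mathrm{diag}(b_i^TPb_i/s_i)$. For any causal input, the conditional mean of $\zeta(k+1)^TP\zeta(k+1)$ given the past is
$$(\mathcal A\zeta+\mathcal Bu)^TP(\mathcal A\zeta+\mathcal Bu)+u^T\Theta u\ \ge\ \zeta^T\Phi(P)\zeta,$$
where $\Phi(P)=\mathcal A^T(P^{-1}+\mathcal B\Theta^{-1}\mathcal B^T)^{-1}\mathcal A>0$. The positive semidefinite matrix $Z=P^{1/2}\mathcal B\Theta^{-1}\mathcal B^TP^{1/2}$ has rank at most $p-1$ and trace $(p-1)R$. The arithmetic-geometric mean inequality gives
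$$\det\Phi(P)=\frac{M(A)^{2(p-1)}\det P}{\det(I+Z)}\ge\Big(\frac{M(A)^2}{1+R}\Big)^{p-1}\det P\ge\det P.$$
Thus $P_k=\Phi^k(I)$ has determinant, and hence trace, at least one. Since $\E\|\zeta(k)\|^2\ge\zeta(0)^TP_k\zeta(0)$, consensus fails for at least one standard basis vector $\zeta(0)$. \qed

\noindent{\bf Remark 6}~
Theorem 3 of \cite{lichen}, as printed in the arXiv version, has the term $\alpha^2\varrho^2\lambda_i$, where $\varrho^2$ is the largest variance. On a complete graph with equal variances it would allow $M(A)^2<1+N/\varrho^2$, which contradicts \dref{inec} for $N\ge3$. The last estimate in its proof yields $\lambda_i^2$ in place of $\lambda_i$, and this correction removes the conflict.

\section{A Numerical Example}\label{s7}

Consider the six-agent cycle of \cite{lichen}, whose channels have variance $1.5$. Let them be dropout links with unit mean gain, so that $q=0.6$. Here $\lambda_2=1$, $\lambda_N=4$ and $\sigma_{\max}^2=3$. With $\alpha=1/4$, condition \dref{lc} reads $M(A)^2<4/3$. By Corollary \ref{c1}(iv), the threshold $1+\Gamma$ for $\rho(A)^2$ lies between $25/9\approx2.78$ and $47/15\approx3.13$. The cut-set bound is $q^{-4}\approx7.72$.

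On a cycle of $100$ agents with the same links, \dref{lc} cannot hold unless $M(A)^2<1.004$, whereas $2.77<1+\Gamma<2.80$. If the dropouts are replaced by Gaussian gains of the same variance, \dref{lc} is unchanged but $\Gamma=\infty$.

\section{Conclusions}\label{s8}

We have determined the mean square consensus threshold over all causal protocols for stabilizable linear agents whose packets pass through independent multiplicative channels. It depends only on the spectral radius, the graph and the loss probabilities, and a minimum cut gives the network constant $\Gamma$ within a sharp factor of two. For noise in the input channels, the Mahler measure and the variances do constrain every protocol. Two questions remain open. We have no closed formula for $\Gamma$ on a general graph, and we do not know the threshold for silent protocols when neither hypothesis of Theorem \ref{t3} holds.

\end{document}
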